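\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.3cm]{geometry}

\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[Short proofs of large deviation inequalities]{Short proofs of two large
deviation inequalities for martingales in smooth Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fan and Giraudo bounded $\PP(\max_{k\leq n}\norm{S_k}>nx)$ for a martingale
$(S_k)$ in a separable Banach space in two cases: the space is $2$-smooth and the
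increments have uniform Weibull-type tails, or the space is $r$-smooth and both the
increments and their conditional $L^r$ norms have uniform polynomial tails of order
greater than $r$. We give short proofs of both inequalities, with smaller
constants. Besides the martingale inequality that defines the smoothness constant,
we use only Hoeffding's lemma and Doob's maximal inequalities, all for real random
variables.
\end{abstract}

\maketitle

\section{Introduction}

Let $(X_i)_{i\geq1}$ be martingale differences in a separable Banach space
$B\neq\{0\}$, and put $S_n=X_1+\dots+X_n$. This note is about upper bounds for
\[
\PP(S_n^*>nx),\qquad\text{where}\quad S_n^*=\max_{1\leq k\leq n}\norm{S_k},
\quad n\geq 1,\ x>0 .
\]
A star has the same meaning for other processes, and $S_0^*=0$.

For $B=\mathbb R$ and fixed $x$, the best powers of $n$ are known:
\begin{itemize}
\item Lesigne and Voln\'y \cite{LV} obtained the rate $n^{-p/2}$ for increments
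bounded in $L^p$, $p\geq2$;
\item Fan, Grama and Liu \cite{FGL} obtained the rate $\exp\{-cn^\alpha\}$ when
$\sup_i\E\exp\{|X_i|^{2\alpha/(1-\alpha)}\}$ is finite, $0<\alpha<1$. The case
$\alpha=1/3$ is in \cite{LV}.
\end{itemize}

Fan and Giraudo \cite{FG} extended both results to smooth Banach spaces, under
assumptions on tails instead of moments. Their exponential bound rests on two
theorems of Pinelis \cite[Theorems 3.5 and 4.1]{Pin}, namely vector-valued
inequalities of Azuma--Hoeffding and of Rosenthal--Burkholder type. Their
polynomial bound rests on an integral inequality of Giraudo
\cite[Theorem 1.3]{Gir} and on a norm for weak $L^p$. We use none of these.

In the exponential case we keep the truncation of \cite{LV,FGL,FG}. The difficulty
then lies in the bounded part. For bounded increments, Pinelis \cite{Pin}
regularises the norm and differentiates it twice. Naor \cite{Naor} goes through the
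smoothness of $L^q(B)$, and Luo \cite{Luo} constructs a dominating martingale in
$\mathbb R^2$. (See \cite{JS} for sharper bounds in Euclidean spaces.) Here we
replace $\norm{z}$ by the largest expected norm that a martingale with bounded
steps can reach from $z$ in the remaining time. This function is $1$-Lipschitz and
turns the vector martingale into a real supermartingale, so the scalar argument
applies as it stands. Suprema over martingales of this kind go back to Pisier
\cite{Pis} and Burkholder \cite{B84}. The closest earlier work is that of Rakhlin
and Sridharan \cite{RS}, who also turn a worst-case expectation into a tail bound.
They do so through the minimax theorem and pathwise regret inequalities, which are
not needed here.

In the polynomial case we restart the martingale at a first passage time, as in
the good-$\lambda$ method of Burkholder \cite{B73} that underlies \cite{Gir}. We do
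not stop the sum of the conditional moments, nor do we estimate its tail. The
result is a recursion for $\PP(S_n^*>t)$, from which the bound follows by
induction.

The definitions are those of \cite{FG}.

\begin{definition}
A sequence $(X_i,\F_i)_{i\geq1}$, where $(\F_i)$ is a filtration, is a martingale
difference sequence if each $X_i$ is Bochner integrable and $\F_i$-measurable, and
$\E[X_i\mid\F_{i-1}]=0$ for $i\geq2$. We take $\F_0$ to be trivial.
\end{definition}

\begin{definition}
Let $1<r\leq2$. The space $B$ is $(r,D)$-smooth if it has an equivalent norm with
modulus of smoothness $O(t^r)$ and every $B$-valued martingale difference sequence
satisfies
\begin{equation}\label{eq:type}
\E\norm{S_n}^r\leq D\sum_{i=1}^n\E\norm{X_i}^r,\qquad n\geq1 .
\end{equation}
\end{definition}

Only \eqref{eq:type} will be used. Taking $n=1$ shows that $D\geq1$.

\section{Main results}

The first theorem concerns exponentially decaying tails.

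\begin{theorem}\label{th1}
Let $0<\alpha<1$, and put $\gamma=2\alpha/(1-\alpha)$ and
$\beta=(3/\gamma)^{1/\gamma}$. Let $(X_i,\F_i)_{i\geq1}$ be a martingale difference
sequence in a separable $(2,D)$-smooth Banach space such that
\[
\PP(\norm{X_i}>t)\leq C_1e^{-t^\gamma},\qquad i\geq1,\ t>0 .
\]
Then, for every $n\geq1$ and $x>0$,
\begin{equation}\label{eq:th1}
\PP(S_n^*>nx)\leq C_n(\alpha,x)
\exp\Big\{-\Big(\frac{x}{4D}\Big)^{2\alpha}n^\alpha\Big\},
\end{equation}
where
\[
C_n(\alpha,x)=2+7500\,DC_1
\Big(\frac{1}{(16D^2)^{1-\alpha}x^{2\alpha}n^{\alpha}}+\frac{\beta^2}{x^2n}\Big).
\]
\end{theorem}

\begin{remark}
Theorem 2.1 of \cite{FG} is \eqref{eq:th1} with a larger prefactor. It is obtained
from $C_n(\alpha,x)$ by setting $n=1$ and replacing $7500\,D$ with
$1007156\,e^2D^2$.
\end{remark}

\begin{remark}
In \cite{Pin}, a space is called $(2,D)$-smooth when
$\norm{a+b}^2+\norm{a-b}^2\leq2\norm a^2+2D^2\norm b^2$ for all $a,b$. This gives
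\eqref{eq:type} with $r=2$ and $D^2$ in place of $D$. Under that convention the
proof below gives \eqref{eq:th1} with $7500\,D^2$ in place of $7500\,D$, because
\eqref{eq:level} stays true when $\sqrt{Dn}$ is replaced by $D\sqrt n$. So the
inequality of \cite{FG} follows under either convention.
\end{remark}

The second theorem concerns polynomially decaying tails.

\begin{theorem}\label{th2}
Let $1<r\leq2$ and $p_2\geq p_1>r$. Let $(X_i,\F_i)_{i\geq1}$ be a martingale
difference sequence in a separable $(r,D)$-smooth Banach space, and put
$v_i=\E[\norm{X_i}^r\mid\F_{i-1}]$. Suppose that, for all $t>0$,
\[
\PP(\norm{X_i}>t)\leq C_1t^{-p_1}\quad(i\geq1),\qquad
\PP(v_i^{1/r}>t)\leq C_2t^{-p_2}\quad(i\geq2).
\]
Then, for every $n\geq1$ and $x>0$,
\begin{equation}\label{eq:th2}
\PP(S_n^*>nx)\leq\frac{K_1C_1}{x^{p_1}n^{p_1-1}}
+\frac{K_2C_2}{x^{p_2}n^{p_2-p_2/r}},
\end{equation}
where
\[
K_1=2^{2p_1+1},\qquad
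K_2=\Big(2^{p_2+r+1}\frac{Dp_2}{p_2-r}\Big)^{p_2/r}.
\]
\end{theorem}

\begin{remark}
Write $s=p_2/r>1$. The polynomial bound of \cite{FG} is \eqref{eq:th2} with $K_1$
and $K_2$ replaced by
\[
\frac{2^{1-r+p_1+2p_1s}}{1-4^{-p_2}}\,D^{p_1/r}\qquad\text{and}\qquad
\frac{2^{1-r+p_2+2p_2s}}{1-4^{-p_2}}\Big(\frac{Dp_2}{p_2-r}\Big)^{s}.
\]
The first number exceeds $K_1$ because $p_1(2s-1)\geq r$. The second exceeds $K_2$
because $p_2s\geq rs\geq r+s-1$. Thus Theorem~\ref{th2} contains that result.
\end{remark}

\section{Proofs of the theorems}

We use the following classical facts about real random variables.
\begin{itemize}
\item \emph{Hoeffding's lemma} \cite{Hoe}. If $\xi$ takes values in an interval of
length $2u$, then $\E e^{\lambda\xi}\leq\exp\{\lambda\E\xi+\lambda^2u^2/2\}$ for
every real $\lambda$.
\item \emph{Doob's maximal inequalities.} Let $(U_k)_{0\leq k\leq n}$ be
non-negative and $t>0$. Then $t\,\PP(\max_kU_k>t)$ is at most $\E U_0$ if $U$ is a
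supermartingale, and at most $\E U_n$ if $U$ is a submartingale.
\end{itemize}
With $U_k=\norm{S_k}^r$, the last inequality and \eqref{eq:type} show that every
martingale difference sequence in an $(r,D)$-smooth space satisfies
\begin{equation}\label{eq:doob}
\PP(S_n^*>t)\leq\frac{D}{t^r}\sum_{i=1}^n\E\norm{X_i}^r .
\end{equation}

\subsection{Proof of Theorem~\ref{th1}}

We begin with bounded variables.

\begin{lemma}\label{lem}
Let $(Z_i)_{i\geq1}$ be an adapted sequence in a separable $(2,D)$-smooth Banach
space $B$, with $\norm{Z_i}\leq u$ for some constant $u>0$. Put
$T_k=\sum_{i=1}^k(Z_i-\E[Z_i\mid\F_{i-1}])$. Then, for $n\geq1$ and $y>0$,
\[
\PP\big(T_n^*>2u\sqrt{Dn}+u\sqrt{2ny}\,\big)\leq e^{-y}.
\]
\end{lemma}

\begin{proof}
For $m\geq0$ and $z\in B$, let
\[
f_m(z)=\sup_M\E\norm{z+M_m},
\]
where $M$ runs over the $B$-valued martingales on finite probability spaces with
$M_0=0$ and steps of norm at most $2u$. Each $f_m$ is finite, and it is
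$1$-Lipschitz as a supremum of $1$-Lipschitz functions. The choice $M=0$ gives
$f_m(z)\geq\norm z$, and \eqref{eq:type} gives $f_n(0)\leq2u\sqrt{Dn}$. Moreover,
\begin{equation}\label{eq:step}
\E f_m(z+Y)\leq f_{m+1}(z)\qquad\text{whenever } \E Y=0\text{ and }\norm Y\leq2u .
\end{equation}
To see this when $Y$ takes finitely many values, use $Y$ as a first step and, on
each event $\{Y=b\}$, continue with a martingale that attains $f_m(z+b)$ to within
$\varepsilon$. The resulting martingale is admissible for $f_{m+1}(z)$, so
$f_{m+1}(z)\geq\E f_m(z+Y)-\varepsilon$. A general $Y$ is an $L^1$ limit of its
conditional expectations on finite $\sigma$-algebras. These are centred and bounded
by $2u$, and \eqref{eq:step} passes to the limit since $f_m$ is Lipschitz.

Now put $W_k=f_{n-k}(T_k)$ for $0\leq k\leq n$. Applying \eqref{eq:step} to the
conditional law of $T_k-T_{k-1}$ given $\F_{k-1}$, we get
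$\E[W_k\mid\F_{k-1}]\leq W_{k-1}$. Also, $W_k$ lies within $u$ of
$f_{n-k}(T_k-Z_k)$, which is $\F_{k-1}$-measurable. By Hoeffding's lemma, applied
conditionally, $\exp\{\lambda W_k-k\lambda^2u^2/2\}$ is therefore a supermartingale
for each $\lambda>0$. With $a=u\sqrt{2ny}$ and $\lambda=a/(nu^2)$, Doob's
inequality gives
\[
\PP\Big(\max_{k\leq n}W_k>W_0+a\Big)\leq e^{-\lambda a+n\lambda^2u^2/2}=e^{-y}.
\]
The lemma follows, because $\norm{T_k}\leq W_k$ and $W_0\leq2u\sqrt{Dn}$.
\end{proof}

We turn to the theorem. We may assume $\E X_1=0$. Indeed, multiplying all the $X_i$
by one independent symmetric sign, adjoined to $\F_i$ for $i\geq1$, centres $X_1$
and changes neither $\norm{X_i}$ nor $\norm{S_k}$. Put
\[
y=\Big(\frac{nx^2}{16D^2}\Big)^{\alpha},\qquad
u=y^{1/\gamma}=\Big(\frac{nx^2}{16D^2}\Big)^{(1-\alpha)/2},
\qquad\text{so that}\quad nx=4Du\sqrt{ny}.
\]
If $y\leq\log2$, the right side of \eqref{eq:th1} is at least $1$. So let
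$y>\log2$. Since $D\geq1$ and $2/\sqrt{\log2}+\sqrt2<3.84$,
\begin{equation}\label{eq:level}
2u\sqrt{Dn}+u\sqrt{2ny}\leq3.84\,Du\sqrt{ny}=\tfrac{24}{25}\,nx .
\end{equation}

Let $T$ be the martingale of Lemma~\ref{lem} for
$Z_i=X_i\1_{\{\norm{X_i}\leq u\}}$. The martingale $S-T$ has increments
$(X_i-Z_i)-\E[X_i-Z_i\mid\F_{i-1}]$, whose second moments are at most
$4\E\norm{X_i-Z_i}^2$. Apply the lemma to $T$, and \eqref{eq:doob} with $t=nx/25$
to $S-T$. By \eqref{eq:level},
\begin{equation}\label{eq:split}
\PP(S_n^*>nx)\leq e^{-y}+\frac{2500\,D}{n^2x^2}\sum_{i=1}^n\E\norm{X_i-Z_i}^2 .
\end{equation}

As in \cite{FGL,FG}, we use that $t^3e^{-t^\gamma}$ decreases on $[\beta,\infty)$.
With $w=\max(u,\beta)$, this gives $e^{-t^\gamma}\leq(w/t)^3e^{-y}$ for $t\geq w$.
Hence
\begin{align*}
\E\norm{X_i-Z_i}^2&=\int_0^\infty2t\,\PP\big(\norm{X_i}>\max(t,u)\big)\,dt\\
&\leq C_1e^{-y}\int_0^\infty2t\min\{1,(w/t)^3\}\,dt=3C_1w^2e^{-y}.
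\end{align*}
Since $w^2\leq u^2+\beta^2$, inequality \eqref{eq:split} becomes
\[
\PP(S_n^*>nx)\leq\Big(1+7500\,DC_1\frac{u^2+\beta^2}{nx^2}\Big)e^{-y}.
\]
Substituting the values of $u$ and $y$ gives \eqref{eq:th1}. \qed

\subsection{Proof of Theorem~\ref{th2}}

Fix $n$, and write $G(t)=\PP(S_n^*>t)$, $s=p_2/r$ and
$L=\frac{s}{s-1}C_2^{1/s}$. For $t>0$, consider the events and the martingale
\[
A_i=\{S_{i-1}^*>t/2\}\in\F_{i-1},\qquad N_k=\sum_{i=1}^kX_i\1_{A_i}.
\]
The event $A_1$ is empty. For $2\leq i\leq n$ we have $\PP(A_i)\leq G(t/2)$, so
\[
\E\big[\norm{X_i}^r\1_{A_i}\big]=\E[v_i\1_{A_i}]
\leq\int_0^\infty\min\{G(t/2),C_2z^{-s}\}\,dz=L\,G(t/2)^{1-1/s}.
\]
Suppose that $S_n^*>t$ and $X_n^*\leq t/4$, and let $\tau$ be the first index with
$\norm{S_\tau}>t/2$. Then $S_\tau^*\leq3t/4$ and $N_k=S_k-S_\tau$ for $k\geq\tau$,
so $N_n^*>t/4$. A union bound for $X_n^*$ and \eqref{eq:doob} for $N$ now give
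\begin{equation}\label{eq:rec}
G(t)\leq nC_1(4/t)^{p_1}+nDL\,(4/t)^r\,G(t/2)^{1-1/s}.
\end{equation}

The right side of \eqref{eq:th2} equals $h(nx)$, where
\[
h(t)=2nC_1(4/t)^{p_1}+\big(2^{p_2+r+1}nDL\,t^{-r}\big)^s .
\]
We may assume $C_1>0$, since otherwise all the $X_i$ vanish. Then
$G(t)\leq1\leq h(t)$ for all small $t$. It therefore suffices to show that
$G(t/2)\leq h(t/2)$ implies $G(t)\leq h(t)$. As $p_1\leq p_2$, we have
$h(t/2)\leq2^{p_2}h(t)$. So if $G(t/2)\leq h(t/2)$, then \eqref{eq:rec} yields
\begin{align*}
G(t)&\leq nC_1(4/t)^{p_1}+2^{p_2+r}nDL\,t^{-r}\,h(t)^{1-1/s}\\
&\leq\tfrac12h(t)+\tfrac12h(t)^{1/s}h(t)^{1-1/s}=h(t).
\end{align*}
Thus $G\leq h$ on $(0,\infty)$, which proves \eqref{eq:th2}. \qed

\end{document}
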